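# Recovery from Agent Failure in Friend-Oriented Hedonic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partition in a hedonic game is robust if it stays stable after any $k$ or fewer players disappear. Igarashi, Ota, Sakurai and Yokoo showed that robust partitions may not exist, even in symmetric friend-oriented games with $k=1$. We ask how much repair is needed instead. A coordinator chooses the initial partition, up to $k$ players fail one at a time, and after each failure she restores stability by reassigning some survivors. We prove that, for individual stability in friend-oriented games, the optimal worst-case number of reassignments per failure is $\Theta(\log\log k/\log\log\log k)$. The upper bound does not depend on the number of players. If friendships are symmetric, two reassignments per failure suffice for every $k$. Two also suffice for contractual individual stability without symmetry. These strategies run in polynomial time. In contrast, Nash stability and core stability can require linearly many reassignments at the first failure.

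## 1 Introduction

Teams lose members. When this happens, an organization will usually accept that a few of the remaining people change teams. What it wants to avoid is a general reshuffle, either now or after the next departure.

Hedonic games [3, 6] model such situations: each player ranks the coalitions that contain her, and the goal is a partition from which nobody deviates. Igarashi, Ota, Sakurai and Yokoo [16] brought agent failure into this model. They call a partition *robust* if it remains stable, with no adjustment, after the deletion of at most $k$ players. They studied friend-oriented games [12], where each player first maximizes the number of her friends and then minimizes the number of her enemies. Even with symmetric friendships and $k=1$, a robust individually stable partition may not exist, and deciding existence is NP-complete.

These results rule out surviving every failure for free, but do not say how expensive a failure must be. We therefore ask: *how many players have to be moved after each failure in order to keep the partition stable?* A coordinator chooses the initial partition and every repair, without knowing who fails next. Her moves need not be voluntary deviations, but each partition she produces must be stable. Robustness is the case in which no move is allowed.

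**Our contribution.** For Nash stability and core stability, a single failure can force linearly many moves. For individual stability in symmetric friend-oriented games, two moves per failure always suffice, however many players fail. The same strategy maintains contractual individual stability in all friend-oriented games.

Our main result concerns individual stability without symmetry. Here no constant number of moves suffices. The least number of moves per failure that handles $k$ failures in every friend-oriented game is
$$\Theta\!\left(\frac{\log\log k}{\log\log\log k}\right).$$
The lower bound holds even if the order of failures is announced in advance. The upper bound is attained by a deterministic polynomial-time strategy that knows only the game and $k$.

We also identify what makes repair expensive: a set of players with no short friendship cycle, in which every small group has a common friend. The superconstant cost arises only because stability is required after *every* failure. If $k$ players fail at once, the optimal worst-case total is $\Theta(k)$ moves.

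Finally, Igarashi et al. proved that symmetric friend-oriented games have individually stable partitions whose individual rationality survives $j$ deletions. We show that this stronger property can be maintained indefinitely, at a cost per failure depending only on $j$. Table 1 collects the bounds.

| Property maintained | Symmetric games | General games |
|---|---|---|
| NS, CR | $\Omega(n)$ for $k=1$ (Prop. 3.3) | same lower bound |
| CIS | at most 2 (Th. 4.2) | at most 2 (Th. 4.2) |
| IS | at most 2 (Th. 4.2) | $\Theta(\log\log k/\log\log\log k)$ (Th. 5.8) |
| IS and IR-robustness for $j$ deletions | $(j+2)^{O(j)}$ (Th. 6.1) | may not exist [16] |

*Table 1. Worst-case moves per failure in friend-oriented games with $n$ players and $k$ failures.*

**Related work.** Choosing a solution so that it can be repaired cheaply is known in optimization as recoverable robustness [17]. For stable matchings, Genc et al. [14] study solutions that admit small repairs when pairs break up. Bredereck et al. [9] and Boehmer et al. [5] study the complexity of finding a stable matching near a given one after the instance changes.

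For hedonic games, the closest work is [16]. Other dynamic models concern convergence of deviations in a fixed game [7, 8], utilities that react to past deviations [4], and irrevocable placement of arriving players [10]. We know of no earlier nontrivial bound on the number of reassignments per failure in friend-oriented games.

The digraphs behind our lower bound were previously studied in connection with well-supported Nash equilibria. Daskalakis, Mehta and Papadimitriou [11] conjectured that every digraph has a short cycle or a small set with no common in-neighbor. Anbalagan et al. [1] disproved this using a theorem of Haight [15]. Our use of these digraphs to force large coalitions parallels their use in [1] to force large supports. We need explicit size bounds, so we prove them here. The proof of Lemma 5.6 adapts the covering-and-merging idea of Függer, Nowak and Winkler [13] for nonsplit digraphs. The potential in Theorem 5.4 is an instance of the multiplicative weights method [2].

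## 2 Preliminaries

A *friend-oriented game* is given by a loopless digraph on a set $N$ of $n$ players. If there is an arc from $u$ to $v$, then $u$ *likes* $v$, and $v$ is a *friend* of $u$. Otherwise $v\ne u$ is an *enemy* of $u$. A player's utility for her coalition is $n$ times the number of her friends in it, minus the number of her enemies in it. Thus one more friend outweighs any number of enemies.

Two players who like each other are *mutual friends*. The game is *symmetric* if every friendship is mutual. Cycles and walks are directed, so mutual friends form a cycle of length two. A *common friend* of a set $Q$ is a player liked by every member of $Q$; she necessarily lies outside $Q$. Deleting players gives the game on the induced digraph.

Let $\pi$ be a partition of $N$, and let $\pi(u)$ be the coalition containing $u$. A move of $u$ to another coalition $T\in\pi\cup\{\emptyset\}$ is

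- an *NS-deviation* if $u$ strictly prefers $T\cup\{u\}$ to $\pi(u)$;
- an *IS-deviation* if, in addition, no member of $T$ becomes worse off, which here means that all of them like $u$;
- a *CIS-deviation* if, in addition, no member of $\pi(u)\setminus\{u\}$ becomes worse off, which here means that none of them likes $u$.

The partition is *Nash stable* (NS), *individually stable* (IS), or *contractually individually stable* (CIS) if it admits no deviation of the corresponding kind. It is *core stable* (CR) if no nonempty coalition is strictly preferred by all its members to their current coalitions. It is *individually rational* (IR) if nobody strictly prefers to be alone; here this means that every player who is not alone has a friend in her coalition. Each of NS, IS and CR implies IR, and IS implies CIS.

We write $\pi_{-X}$ for the restriction of $\pi$ to $N\setminus X$. The number of *moves* between two partitions of the same set is
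$$d(\pi,\sigma)=\min\{|Y|:\pi_{-Y}=\sigma_{-Y}\}.$$
If two players are together in exactly one of the partitions, then $Y$ must contain one of them. In particular, splitting a coalition of size $s$ into singletons takes at least $s-1$ moves.

For $B\subseteq N$, let $\langle B\rangle$ be the partition in which the members of $B$ are together and everyone else is alone. Then
$$d(\langle B\rangle,\langle B'\rangle)\le |B\,\triangle\,B'|. \tag{2.1}$$

## 3 Recovery from agent failure

A repair must restore stability and also leave the coordinator able to handle the remaining failures. The definition is therefore recursive.

**Definition 3.1.** Let $\alpha$ be a property of partitions and let $r\ge0$. A partition is *$(0,r)$-recoverable for $\alpha$* if it satisfies $\alpha$. For $k\geq1$, a partition $\pi$ is *$(k,r)$-recoverable for $\alpha$* if it satisfies $\alpha$ and, for every player $x$, the game without $x$ has a $(k-1,r)$-recoverable partition $\sigma$ with $d(\pi_{-x},\sigma)\le r$.

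Recoverability is preserved when $k$ decreases or $r$ increases. A partition is $(k,0)$-recoverable exactly when $\pi_{-X}$ satisfies $\alpha$ for all $|X|\le k$. This is *$\alpha$-robustness under deletion of at most $k$ players*, as defined in [16].

**Example 3.2.** Consider the symmetric game on the path $a-b-c$. Igarashi et al. showed that it has no $(1,0)$-recoverable partition for NS, IS, CIS or CR. However, $\{\{a,b\},\{c\}\}$ is $(k,1)$-recoverable for IS, for every $k$. A move is needed only if $a$ fails first, in which case $c$ joins $b$.

Adding leaves to this example shows that small repairs cannot rescue the two strongest concepts.

**Proposition 3.3.** *Consider the symmetric game on a star with $n\ge3$ players. A $(1,r)$-recoverable partition for NS requires $r\ge n-2$. One for CR requires $r\ge(n-3)/2$.*

*Proof.* Let $\ell$ be the number of leaves in the center's coalition. By individual rationality, the other leaves are alone. Nash stability gives $\ell=n-1$. Core stability gives $\ell\ge(n-1)/2$, since otherwise the center and the other leaves would block. After the center fails, every leaf must be alone. This takes at least $\ell-1$ moves. ∎

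The restriction to friend-oriented preferences also matters, as the familiar alternating-path example from matching theory shows.

**Example 3.4.** Let $n\geq4$ be even. Give players $1,\dots,n$ symmetric additive utilities, with weight $n-i$ on $\{i,i+1\}$ and weight $-n^2$ on all other pairs. An IS partition consists of singletons and consecutive pairs. No player $i<n$ is alone, because $i+1$ would join her. The partition is therefore $\{1,2\},\{3,4\},\dots$ initially, and $\{2,3\},\{4,5\},\dots,\{n\}$ after player 1 fails. The repair takes at least $n/2-1$ moves.

From now on, all games are friend-oriented.

## 4 CIS-recovery and symmetric IS-recovery

We keep one large coalition and leave everyone else alone. A member of the large coalition needs one friend in it to prefer staying to being alone. If she has a mutual friend outside, a second friend inside will keep her. Two matchings supply these friends while ensuring that few players depend on any single one.

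Let $H$ be an undirected graph on $N$ whose edges include all pairs of mutual friends. An *$H$-frame* consists of the following.

1. A maximal matching $M$ in $H$. Players covered by $M$ are *matched*, and the others are *free*.
2. A maximal matching $E$ in the bipartite graph of mutual friendships between matched and free players. The free end of an edge of $E$ is the *escort* of the matched end.

Let $I$ be the set of free players. A player is *active* if she is matched or is an escort; let $A$ be the set of active players. Maximality gives two properties.

- **(F1)** No two free players are adjacent in $H$.
- **(F2)** Every mutual friend of an inactive player is matched and has an escort.

**Lemma 4.1.** *Given an $H$-frame and a player $x$, one can compute in polynomial time an $(H-x)$-frame whose sets $A'$ and $I'$ satisfy*
$$|(A\setminus\{x\})\,\triangle\,A'|\le2 \qquad\text{and}\qquad |I\,\triangle\,I'|=1.$$

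*Proof.* Suppose first that $x$ is free. Keep $M$, so that $I'=I\setminus\{x\}$. If $x$ was the escort of $v$, give $v$ a new escort if one is available. Only this new escort changes status between active and inactive.

Now suppose that $x$ is matched to $y$. Let $s$ be the escort of $x$, if there is one. There are two cases.

- *Player $y$ has no free neighbor in $H$.* Then $y$ has no escort. Delete $xy$ from $M$. The result is maximal in $H-x$, and $I'=I\cup\{y\}$. Delete $xs$ from $E$ and extend $E$ greedily to a maximal matching. By the maximality of the old $E$, the free end of every added edge is $s$ or $y$. Hence only $s$ and $y$ can change status.

- *Player $y$ has a free neighbor $z$.* Replace $xy$ by $yz$ in $M$. The result is maximal, and $I'=I\setminus\{z\}$. Let $v$ be the player whose escort was $z$, if there is one. Delete $xs$ and $vz$ from $E$, and extend $E$ greedily. By (F1), $z$ has no free neighbor, so every added edge contains $s$ or $v$. Thus only $s$, $z$ and a new escort of $v$ can change status. If $v$ exists, then $z$ was already active and remains so. At most two players therefore change status. ∎

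**Theorem 4.2.** *For every $k$, every friend-oriented game has a partition that is $(k,2)$-recoverable for CIS. If the game is symmetric, the same holds for IS. The initial partition and each repair can be computed in polynomial time.*

*Proof.* Let $H$ join two players whenever at least one likes the other. Maintain an $H$-frame by Lemma 4.1 and use the partition $\langle A\rangle$. By (2.1), each repair takes at most two moves. It remains to prove stability.

Suppose an inactive player $u$ has an IS-deviation. Her target contains a mutual friend $v$ of $u$. By (F2), the target is $A$ and contains an escort of $v$. By (F1), this escort does not like $u$, a contradiction.

Suppose an active player $v$ has a CIS-deviation. No member of $A$ likes her, so she neither is nor has an escort. She is therefore matched, and by the definition of $H$ she likes her partner. To gain, she must join an inactive friend who accepts her. Then (F2) gives her an escort, a contradiction.

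Finally, let the game be symmetric. Every active player has a friend in $A$, so an IS-deviation must take her to an inactive mutual friend. By (F2), she has both a partner and an escort. She would be exchanging at least two friends for one, which is not an improvement. ∎

## 5 IS-recovery without symmetry

Without symmetry, the partition of Theorem 4.2 may contain a player who has no friend in her coalition. We can prevent this by letting $H$ consist of the mutual friendships only; we call the result a *mutual frame*. But an escort may now like other free players, so outsiders may be able to join the large coalition. To keep them out, we have to admit a few players who, between them, dislike all the others.

A *seal* of a set $Z$ is a subset $Q\subseteq Z$ with no common friend in $Z$. The empty set is a seal of $Z$ exactly when $Z$ is empty. For an integer $h\ge2$, we call $Z$ an *$h$-obstruction* if it contains no cycle of length at most $h$ and has no seal of size at most $h$.

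We first show that obstructions force expensive repairs.

**Theorem 5.1.** *Consider a game consisting of an $h$-obstruction $Z$ and one further player $x$ who is a mutual friend of everyone in $Z$. No partition is $(|Z|,h-2)$-recoverable for IS. This remains true if IS is weakened to the conjunction of IR and CIS, and if the order of failures is known in advance.*

*Proof.* Let $x$ fail first, followed by all but one of the other players in any fixed order. Let $\pi_0,\dots,\pi_{|Z|}$ be IR and CIS partitions of the successive games.

In a non-singleton coalition contained in $Z$, every member has a friend. Such a coalition contains a cycle, and hence has at least $h+1$ members.

We claim that $\pi_0$ has a coalition of size at least $h+1$. Otherwise all coalitions except $\pi_0(x)$ are singletons, and $\pi_0(x)\setminus\{x\}$ has a common friend $u\in Z$. Player $u$ is alone, likes $x$, and is liked by all members of $\pi_0(x)$. She has a CIS-deviation, a contradiction.

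Let $i$ be the first index for which $\pi_i$ consists of singletons. It exists because the last game has one player, and $i\ge1$ by the claim. By the two preceding paragraphs, $\pi_{i-1}$ has a coalition of size at least $h+1$. At least $h$ of its members survive the $i$th failure. Separating them takes at least $h-1$ moves. ∎

We next prove a converse. Call $u\notin C$ an *applicant* to $C$ if she has a friend in $C$ and every member of $C$ likes her.

**Lemma 5.2.** *Let $A$ be the active set of a mutual frame. Let $C\supseteq A$ be such that every member of $C$ has a friend in $C$. If $P$ is a seal of the set $U$ of applicants to $C$, then $\langle C\cup P\rangle$ is individually stable.*

*Proof.* Put $B=C\cup P$. Every member of $B$ has a friend in $B$, so an IS-deviation must take her to a mutual friend outside $B$. By (F2), she then has a partner and an escort. Both are her friends, so she does not gain.

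Suppose $u\notin B$ has an IS-deviation. Her target contains a mutual friend of $u$, who lies in $A\subseteq C$ by (F2). Hence the target is $B$, and all its members like $u$. Thus $u\in U$ and $u$ is a common friend of $P$, a contradiction. ∎

The following averaging argument is standard for tournaments.

**Lemma 5.3.** *Consider a digraph on a nonempty set $Z$ with no loop and no cycle of length two.*

1. *For any positive vertex weights with sum $\Phi$, some vertex has out-neighbors of total weight at most $\Phi/2$.*
2. *A seal of $Z$ of size at most $\log_2(|Z|+1)$ can be found in polynomial time.*

*Proof.* Let $\omega$ denote the weights. Each pair of vertices spans at most one arc, so
$$\sum_q\omega(q)\sum_{u:\,q\to u}\omega(u)\le\Phi^2/2.$$
This proves (1).

For (2), start with $Z_0=Z$. While $Z_i$ is nonempty, choose $q_i\in Z_i$ with at most $(|Z_i|-1)/2$ out-neighbors in $Z_i$, and let $Z_{i+1}$ consist of these out-neighbors. Each step at least halves $|Z_i|+1$. The chosen vertices form a seal. ∎

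The players on a cycle can be added to the large coalition together, since each brings a friend for the previous one. If we add a maximal family of disjoint short cycles and there is no obstruction, the remaining applicants have a small seal.

Keeping this family maximal is too expensive, however. One failure can release $h-1$ players, each of whom may lie on a different new cycle, and adding these cycles takes on the order of $h^2$ moves. We instead add at most three cycles per failure and allow a backlog. The backlog may be large, but we choose the cycles so that only $O(h)$ of its members are applicants.

**Theorem 5.4.** *Let $h\ge2$ and $k\geq1$. Let $K$ be a possibly empty set of players, each of whom has at least $k+1$ friends in $K$. If no subset of $N\setminus K$ is an $h$-obstruction, then the game has a partition that is $(k,12h+2)$-recoverable for IS.*

*Proof.* Call a cycle *short* if its length is at most $h$.

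*Construction:* Maintain a mutual frame by Lemma 4.1. Also maintain a partition of the free set $I$ into three parts.

- The set $R$ is a union of disjoint short cycles, called *rings*. Each ring has a designated member, its *leader*.
- The set $S$ of *settled* players contains no short cycle.
- The set $W$ consists of the remaining, *waiting*, players.

Escorts may belong to any of the three parts. For $u\in W$, let $c(u)$ be the number of leaders who do not like $u$, and give $u$ weight $2^{-c(u)}$. We maintain the invariant
$$\Phi:=\sum_{u\in W}2^{-c(u)}\le3h. \tag{5.1}$$
Initially, take a maximal family of disjoint short cycles in $I$, choose their leaders arbitrarily, and settle all other free players. Then $\Phi=0$.

After a failure, $I$ gains or loses exactly one player. A new free player is put in $W$. A player who leaves $I$ is removed from her part. If she belonged to a ring, that ring is dissolved and its other members are put in $W$. At most one leader is lost, and at most $h$ players start waiting. The total weight is now at most $2\cdot3h+h=7h$.

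Next perform the following round three times.

1. As long as some $u\in W$ is such that $S\cup\{u\}$ has no short cycle, move $u$ to $S$.
2. If $W\ne\emptyset$, choose $q\in W$ whose friends in $W$ carry at most half of the total weight. Choose a short cycle in $S\cup\{q\}$, move its members to $R$, and make it a ring with leader $q$.

Player $q$ exists by (F1) and Lemma 5.3(1). The cycle exists because step 1 has ended, and it contains $q$ because $S$ has no short cycle.

Step 1 does not increase $\Phi$. Step 2 removes the weight of $q$ and halves the weight of every other waiting player whom $q$ does not like. These players, together with $q$, carry at least half of the weight. So each round leaves at most $3/4$ of $\Phi$. After three rounds,
$$\Phi\le\tfrac{27}{64}\cdot7h<3h,$$
and (5.1) is restored.

*Stability:* Let $C$ consist of $A$, $R$ and the surviving members of $K$. Every member of $C$ has a friend in $C$. For active players this follows from the frame, for members of $R$ from their rings, and for members of $K$ because at most $k$ players have failed.

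Let $U$ be the set of applicants to $C$. Then $U\subseteq(S\cup W)\setminus K$. An applicant is liked by every leader, so each waiting applicant has weight 1. By (5.1), $|U\cap W|\le3h$.

The set $U\cap S$ has no short cycle and is not an $h$-obstruction. It therefore has a seal $Q$ of size at most $h$. The set
$$P=(U\cap W)\cup Q$$
is a seal of $U$: a common friend of $P$ cannot lie in $P$, and by the choice of $Q$ she cannot lie in $U\cap S$. We use the partition $\langle C\cup P\rangle$, which is IS by Lemma 5.2.

*Number of moves:* Consider the survivors of one failure. Membership in $K$ does not change, and membership in $A$ changes for at most two of them. At most one ring is dissolved and at most three are created, which affects at most $4h$ players. The old and new sets $P$ have at most $4h$ members each. By (2.1), the repair takes at most $12h+2$ moves. ∎

The two theorems characterize bounded repair for a broad family of classes.

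**Corollary 5.5.** *Let $\mathcal G$ be a class of friend-oriented games that is closed under deleting players and under adding a player who is a mutual friend of everyone. The following are equivalent.*

1. *There is an $r$ such that, for every $k$, every game in $\mathcal G$ has a $(k,r)$-recoverable partition for IS.*
2. *There is an $h\geq 2$ such that no game in $\mathcal G$ contains an $h$-obstruction.*

*Proof.* For (1) ⇒ (2), apply Theorem 5.1 with $h=r+2$. For (2) ⇒ (1), apply Theorem 5.4 with $K=\emptyset$. ∎

To obtain bounds in terms of $k$, we estimate the size of a smallest obstruction from both sides.

**Lemma 5.6.** *Let $t\ge2$ be an integer. If $|Z|<2^{t^t}$ and $Z$ contains no cycle of length at most $2t$, then a seal of $Z$ of size at most $t$ can be found in polynomial time.*

*Proof.* We may assume $Z\ne\emptyset$. Form an auxiliary digraph on $Z$, with an arc from $u$ to $v$ whenever there is a walk of length exactly $t$ from $u$ to $v$ inside $Z$. It has no loop or cycle of length two, since either would give a closed walk of length at most $2t$. By Lemma 5.3(2), the auxiliary digraph has a seal $Q_0$ with $1\le|Q_0|\le t^t$.

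For $i=1,\dots,t$, split $Q_{i-1}$ into at most $t^{t-i}$ nonempty groups of size at most $t$. If some group has no common friend in $Z$ in the original digraph, return it. Otherwise form $Q_i$ by choosing one such common friend for each group.

If no group is ever returned, then $Q_t$ consists of a single player. Every member of $Q_0$ reaches her by a walk of length $t$, contradicting the choice of $Q_0$. ∎

Obstructions exist for every $h$ by Anbalagan et al. [1, Theorem 4.4], after reversing all arcs. The following direct construction gives the size bound we need.

**Lemma 5.7.** *For every $h\ge2$, there is an $h$-obstruction with at most $2^{(h+1)^{h+1}}$ players.*

*Proof.* Let $m=2h^h$ and $[m]=\{1,\dots,m\}$. The players are all tuples $(a,L_1,\dots,L_h)$ with
$$a\in[m],\qquad L_i\subseteq[m]\setminus\{a\},\qquad |L_i|\le h^i.$$
There are at most $m2^{mh}\le2^{m(h+1)}$ of them. Since $2h^h\le(h+1)^h$, this is within the stated bound.

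Let $u$ like $v$ exactly when
$$a(u)\in L_1(v)\quad\text{and}\quad L_i(u)\subseteq L_{i+1}(v)\ \text{ for all }1\le i<h.$$
By induction, a walk of length $i\in\{1,\dots,h\}$ from $u$ to $v$ implies $a(u)\in L_i(v)$. As $a(u)\notin L_i(u)$, there is no loop and no cycle of length at most $h$.

Given a set $Q$ of at most $h$ players, put
$$L_1=\{a(u):u\in Q\},\qquad L_{i+1}=\bigcup_{u\in Q}L_i(u)\quad(1\le i<h).$$
Then $|L_i|\le h^i$ for all $i$. Since $h+h^2+\dots+h^h<m$, some $a\in[m]$ lies in none of these sets. The player $(a,L_1,\dots,L_h)$ is a common friend of $Q$. ∎

We can now prove the main result. Let $\tau(k)$ be the least integer $t\ge2$ with $k<2^{t^t}$. Taking logarithms gives $\tau(k)=(1+o(1))\log\log k/\log\log\log k$.

**Theorem 5.8.** *For $k\geq1$, let $r(k)$ be the least $r$ such that every friend-oriented game has a $(k,r)$-recoverable partition for IS. Then*
$$\tau(k)-3\ \le\ r(k)\ \le\ 24\,\tau(k)+2.$$
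*For the upper bound, the initial partition and each repair can be computed in polynomial time.*

*Proof.* Put $t=\tau(k)$. The lower bound is trivial for $t\le3$. Otherwise let $h=t-2$. Lemma 5.7 gives an $h$-obstruction with at most $2^{(t-1)^{t-1}}\le k$ players. By Theorem 5.1, $r(k)\ge h-1=t-3$.

For the upper bound, let $K$ be the largest set in which every member has at least $k+1$ friends. It is the union of all sets with this property, and is found by repeatedly discarding a player with at most $k$ remaining friends.

Let $Z\subseteq N\setminus K$ be nonempty and have no cycle of length at most $2t$. By the choice of $K$, some $u\in Z$ has at most $k$ friends in $Z$. By Lemma 5.6, the set of these friends has a seal $Q$ of size at most $t$. Then $Q\cup\{u\}$ is a seal of $Z$ of size at most $t+1\le2t$. Hence Theorem 5.4 applies with $h=2t$.

The seals just described are found in polynomial time. The rest of the strategy uses only greedy matchings, shortest cycles and weights with $O(n)$ bits. ∎

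The game in Theorem 5.1 forces one expensive repair somewhere in the sequence. If stability is required only after the last failure, the cost per failure is bounded again.

**Theorem 5.9.** *For every $k\ge1$, every friend-oriented game has an IS partition $\pi$ with the following property. For every set $X$ of at most $k$ players, the game without $X$ has an IS partition within $2k+2\log_2(k+1)+2$ moves of $\pi_{-X}$. This bound cannot be replaced by one smaller than $k$, even in symmetric games.*

*Proof.* Choose $K$ as in Theorem 5.8, take a mutual frame, and let $C=A\cup K$. The set $U$ of applicants avoids $K$ and contains no mutual friends. If it is nonempty, some $u\in U$ has at most $k$ friends in $U$. Applying Lemma 5.3(2) to these friends and adding $u$ gives a seal of $U$ of size at most $1+\log_2(k+1)$. Lemma 5.2 yields the partition $\pi$.

After $X$ fails, update the frame $|X|$ times and repeat the construction with $K\setminus X$. Only the two seals and at most $2k$ other survivors are affected. This proves the upper bound.

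For the lower bound, take $k$ disjoint copies of the path $a-b-c$ and any IS partition. In each copy, a leaf separated from $b$ is alone, and so at least one leaf must be with $b$. If both are, delete $b$; then $a$ and $c$ must be separated. If only $a$ is, say, delete $a$; then $b$ and $c$ must be united. Every copy requires a move. ∎

## 6 IR-robustness during recovery

So far, a failure may leave a player among enemies until the repair is made. In symmetric games this can be avoided. As in [16], we use coalitions that are cliques or in which everyone has at least $j+1$ friends. Such coalitions remain individually rational after any $j$ deletions. The construction extends the frame of Section 4 from edges to cliques.

**Theorem 6.1.** *For $j\ge1$, let $\alpha_j$ be the property of being both IS and IR-robust under deletion of at most $j$ players. There is an $r_j=(j+2)^{O(j)}$ such that, for every $k$, every symmetric friend-oriented game has a $(k,r_j)$-recoverable partition for $\alpha_j$.*

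*Proof.* Put $s=j+2$.

*Construction:* Maintain the following objects.

1. A maximal family $\mathcal Q_s$ of disjoint cliques of size $s$, with union $L$.
2. A maximal clique $P$ among the common friends of $L$, or $P=\emptyset$ if $L=\emptyset$. By the maximality of $\mathcal Q_s$, we have $|P|<s$.
3. For $i=s-1,\dots,1$, a maximal family $\mathcal Q_i$ of disjoint cliques of size $i$ in $V_i$. Here $V_{s-1}=N\setminus(L\cup P)$, and $V_{i-1}$ is the part of $V_i$ not covered by $\mathcal Q_i$.
4. A maximal matching between $L$ and $\mathcal Q_{s-1}$, in which a player may be matched to a clique consisting of her friends.

Let $B$ be the union of $L$, $P$ and the matched cliques. The partition consists of $B$, if nonempty, and all remaining cliques of $\mathcal Q_1,\dots,\mathcal Q_{s-1}$. Every member of $B$ has at least $s-1=j+1$ friends in $B$, so the partition is IR-robust.

*Stability:* No outsider is accepted by a nonempty $B$, by the maximality of $P$. Suppose a player outside $B$ has an IS-deviation to a clique $T$ of size $i<s$. Her own clique has size at most $i$, so she and $T$ form a clique of size $i+1$ in $V_i$. This contradicts the maximality of $\mathcal Q_{i+1}$.

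An IS-deviation of $v\in B$ must lead to an unmatched clique $T$ of size $s-1$. Then $T\cup\{v\}$ is a clique of size $s$, so $v\in L$. As $T$ is unmatched, $v$ is matched to another clique. She thus has at least $2(s-1)$ friends in $B$ and does not gain.

*Number of moves:* Suppose the ground set of a maximal family of disjoint cliques of size $i$ changes by $\delta$ players. Discard the cliques that lose a member and extend the family greedily. Every new clique contains a new player or a remaining member of a discarded clique. Hence at most $i\delta$ cliques are discarded or created, and the uncovered set changes by at most $(1+i^2)\delta$ players.

After a failure, apply this to $\mathcal Q_s$ with $\delta=1$. Recompute $P$, which affects fewer than $2s$ players, and then update $\mathcal Q_{s-1},\dots,\mathcal Q_1$ in order. In total, $s^{O(s)}$ cliques change. Each vertex added to or removed from the bipartite graph in item 4 requires at most one deletion and one insertion of a matching edge.

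The old and new partitions agree outside the changed cliques, the cliques on changed matching edges, and the two sets $P$. These contain $s^{O(s)}$ players. ∎

## 7 Conclusion

Individually stable partitions in friend-oriented games cannot always be made robust, but they can always be kept stable at a small cost. Two moves per failure suffice under symmetry. Without symmetry, the optimal worst-case cost for $k$ failures has order $\log\log k/\log\log\log k$.

Several questions remain. The optimal constant in Theorem 4.2 is one or two, and we have not determined which. We also do not know whether the bound in Theorem 6.1 can be made polynomial in $j$. Finally, our strategies rely on a coordinator and on a large coalition that need not be connected in the friendship graph. It would be interesting to determine the cost of recovery when coalitions must be connected, or when every move must itself be an IS-deviation.
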